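\documentclass[reqno,twoside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Unbounded controls of the chemotactic sensitivity]{Unbounded controls of the chemotactic sensitivity in a planar logistic Keller--Segel model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the fully parabolic logistic Keller--Segel system in a smooth bounded planar domain, with a control $f(x,t)$ in the taxis term $\nabla\cdot(uf\nabla v)$. Simpor\'e, Warma and Yapu proved global existence and uniqueness of weak solutions for bounded controls. We obtain the same conclusion, for the same initial data, for every scalar or matrix-valued control such that $\exp\big(\kappa|f|/\sqrt{\log(e+|f|)}\big)$ is integrable with $\kappa$ large enough, independently of the data and of the time horizon. All exponentially integrable controls satisfy this condition. In a disk the condition is optimal up to the value of $\kappa$: for small $\kappa$ we construct smooth data and a scalar control satisfying it for which the solution blows up in finite time. The existence proof compares the mass removed by the logistic term with the mass that a collapsing aggregate loses by diffusion at each scale. As an application, we obtain optimal controls when box constraints are replaced by a bound on, or a penalization of, the above integral.
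\end{abstract}

\maketitle

\section{Introduction, problem formulation and main results}

We begin with the model and the control problem. We then state the results, explain the mechanism behind them, and compare them with earlier work.

\subsection{Mathematical formulation of the problem}
Let $\Omega\subset\R^2$ be a bounded domain with smooth boundary, let $T>0$, and put $\Omega_T:=\Omega\times(0,T)$ and $\Gamma_T:=\partial\Omega\times(0,T)$. Following Simpor\'e, Warma and Yapu \cite{SWY}, we study the system
\begin{equation}\label{KS}
\begin{cases}
\partial_tu-D_u\Delta u+\nabla\cdot(uf\nabla v)=ru-\mu u^2&\text{in }\Omega_T,\\
\partial_tv-D_v\Delta v+\alpha v=\beta u&\text{in }\Omega_T,\\
(D_u\nabla u-uf\nabla v)\cdot\nu=\partial_\nu v=0&\text{on }\Gamma_T,\\
u(\cdot,0)=u_0,\quad v(\cdot,0)=v_0&\text{in }\Omega,
\end{cases}
\end{equation}
in which
\begin{itemize}
\item $u$ is the density of cells and $v$ is the concentration of the signal;
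\item the coefficients $D_u,D_v,\alpha,\beta,r,\mu$ are positive constants;
\item the control $f:\Omega_T\to\R^{2\times2}$ is the chemotactic sensitivity, and $|f|$ is its operator norm.
\end{itemize}
Scalar controls are identified with multiples of the identity matrix. For them the boundary conditions reduce to the Neumann conditions of \cite{SWY}. We keep the state spaces of that paper,
\begin{align*}
W_4&:=\big\{u\in L^\infty(0,T;L^4(\Omega))\cap L^2(0,T;H^1(\Omega)):\ \partial_tu\in L^2(0,T;(H^1(\Omega))')\big\},\\
X_4&:=\big\{v\in C([0,T];W^{3/2,4}_{\mathbf n}(\Omega))\cap L^4(0,T;W^{2,4}(\Omega)):\ \partial_tv\in L^4(\Omega_T)\big\},
\end{align*}
where the subscript $\mathbf n$ indicates a vanishing normal derivative. We also keep its cost functional
\[
J(u,v,f):=\gamma_u\|u-u_d\|_{L^2(\Omega_T)}^2+\gamma_{\rm taxis}\|uf\nabla v\|_{L^2(\Omega_T)}^2+\gamma_f\|f\|_{L^4(\Omega_T)}^4+\gamma_T\|u(T)-u_T\|_{L^2(\Omega)}^2,
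\]
with nonnegative weights and targets $u_d\in L^2(\Omega_T)$, $u_T\in L^2(\Omega)$.

In \cite{SWY} the control lies between two bounded functions, and the estimate of the state depends on $\|f\|_{L^\infty(\Omega_T)}$. We ask how singular $f$ may be. The answer is expressed through
\begin{equation}\label{defE}
\Psi(s):=\frac{s}{\sqrt{\log(e+s)}},\qquad
\E_\kappa(f):=\int_{\Omega_T}\exp\Big(\kappa\,\Psi\Big(\frac\beta\mu|f|\Big)\Big)\,dx\,dt\qquad(\kappa>0).
\end{equation}
The function $\Psi$ is increasing on $[0,\infty)$. If $\E_\kappa(f)<\infty$, then $f\in L^q(\Omega_T)$ for every $q<\infty$.

\subsection{Statement of the main results}
We use the notion of solution of \cite{SWY}.

\begin{definition}\label{def}
Let $f\in L^4(\Omega_T;\R^{2\times2})$, and let $u_0\in L^4(\Omega)$ and $v_0\in W^{3/2,4}_{\mathbf n}(\Omega)$ be nonnegative. A \emph{weak solution} of \eqref{KS} is a pair of nonnegative functions $(u,v)\in W_4\times X_4$ which takes these initial values, satisfies the second equation a.e., and satisfies
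\begin{equation}\label{weak}
\int_0^T\langle\partial_tu,\varphi\rangle\,dt+\int_{\Omega_T}(D_u\nabla u-uf\nabla v)\cdot\nabla\varphi\,dx\,dt=\int_{\Omega_T}(ru-\mu u^2)\varphi\,dx\,dt
\end{equation}
for all $\varphi\in L^4(0,T;W^{1,4}(\Omega))$. Weak solutions on shorter time intervals are defined in the same way.
\end{definition}

Our first result extends \cite[Theorem 1.2]{SWY} to unbounded controls.

\begin{theorem}[\bf Global existence and uniqueness]\label{main1}
There is a constant $\kappa_0=\kappa_0(\Omega,D_u,D_v)\ge2$ with the following property. Let $T,M>0$, let $u_0\in L^4(\Omega)$ and $v_0\in W^{3/2,4}_{\mathbf n}(\Omega)$ be nonnegative, and let $f:\Omega_T\to\R^{2\times2}$ be measurable, with
\[
\|u_0\|_{L^4(\Omega)}+\|v_0\|_{W^{3/2,4}(\Omega)}+\E_{\kappa_0}(f)\le M.
\]
Then \eqref{KS} has exactly one weak solution, and
\begin{equation}\label{bound}
\|u\|_{W_4}+\|v\|_{X_4}+\sup_{0<t\le T}t^{1/4}\|u(t)\|_{L^\infty(\Omega)}\le K,
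\end{equation}
where $K$ depends only on $M$, $\Omega$, $T$ and the coefficients.
\end{theorem}

The second result shows that $\Psi$ cannot be replaced by a function of slower growth.

\begin{theorem}[\bf Sharpness]\label{main2}
Let $\Omega$ be a disk. There are constants $C_*,\kappa_1>0$, depending only on $\Omega$, $D_u$ and $D_v$, such that the following holds for every $T>0$ and every sufficiently small $T_*\in(0,T)$. There exist nonnegative radial $u_0,v_0\in C^\infty(\overline\Omega)$ with vanishing normal derivatives, and a radial scalar control $f$ which vanishes for $t\ge T_*$, such that
\begin{equation}\label{fsize}
\|f(t)\|_{L^\infty(\Omega)}\le C_*\frac\mu\beta\,\log\frac1{T_*-t}\,\Big(\log\log\frac1{T_*-t}\Big)^{1/2}\quad(0\le t<T_*),\qquad \E_{\kappa_1}(f)<\infty,
\end{equation}
and \eqref{KS} has no weak solution on $[0,T]$. More precisely, it has a unique weak solution on $[0,T']$ for each $T'<T_*$, and $\|u(t)\|_{L^q(\Omega)}\to\infty$ as $t\uparrow T_*$ for every $q>1$.
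\end{theorem}

Since \eqref{bound} is uniform in $f$, the box constraints can be dropped from the control problem. Given a set $\mathcal F$ of controls, let $\mathcal S_{\rm ad}$ be the set of triples $(u,v,f)$ such that $f\in\mathcal F$ and $(u,v)$ is a weak solution of \eqref{KS}.

\begin{theorem}[\bf Existence of optimal controls]\label{main3}
Let $u_0,v_0$ be as in Theorem \ref{main1}. Let $\mathcal F$ be a closed convex subset of $L^4(\Omega_T;\R^{2\times2})$ containing a control with $\E_{\kappa_0}(f)<\infty$, and let $\gamma_e\ge0$. If $\gamma_e>0$, or if $\E_{\kappa_0}$ is bounded on $\mathcal F$, then $J+\gamma_e\E_{\kappa_0}$ attains its minimum on $\mathcal S_{\rm ad}$.
\end{theorem}

\begin{remark}
(a) Let $\delta>0$ and $\eta\ge0$, and consider the condition
\[
\exp\big(\delta|f|/\log^\eta(e+|f|)\big)\in L^1(\Omega_T).
\]
Whatever the value of $\delta$, it guarantees global existence if $\eta<1/2$, and in a disk it does not if $\eta>1/2$. By the John--Nirenberg inequality \cite{JN}, the case $\eta=0$ covers the restriction to $\Omega_T$ of every function in $BMO(\R^3)$.

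(b) The control of Theorem \ref{main2} belongs to $L^q(0,T;L^\infty(\Omega))$ for all $q<\infty$. Hence no $L^q(\Omega_T)$ condition with $q<\infty$, such as the one provided by the term $\|f\|^4_{L^4}$ in $J$, ensures that a state exists.

(c) We do not determine the best constant between $\kappa_1$ and $\kappa_0$. Theorem \ref{main2} concerns particular data in a disk, and it makes no assertion about the sign of $f$.
\end{remark}

\subsection{Novelty, motivation and background}
The principal part of \eqref{KS} is invariant under the scaling
\[
(u,v,f)\mapsto\big(\lambda^2u(\lambda x,\lambda^2t),\,v(\lambda x,\lambda^2t),\,f(\lambda x,\lambda^2t)\big),
\]
so $L^\infty$ is the critical Lebesgue space for the control. The proof in \cite{SWY} reflects this. There the logistic term bounds $u$ in $L^2(\Omega_T)$, hence $\nabla v$ in $L^4(\Omega_T)$, and the energy estimate for $u$ closes because the drift $f\nabla v$ is again in $L^4(\Omega_T)$. This last step is lost when $f$ is unbounded.

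We argue scale by scale instead. The following heuristic explains the function $\Psi$. Let $\mu=\beta=1$, and suppose that a sensitivity of size $F$ drives a mass $m$ through $k$ dyadic scales towards a point. The logistic term cannot remove more mass than is present, so a typical scale carries at most about $m/k$ of the integral of $u^2$. This limits the signal gradient, and crossing the scale $R$ then takes a time of order at least $R^2/H$, where $H=(F/k)^2$. During that time diffusion leaves behind a fraction $e^{-CH}$ of the mass. The $k$ fractions cannot add up to more than one, which forces $F\gtrsim k\sqrt{\log k}$, that is, $\Psi(F)\gtrsim k$. Proposition \ref{key} makes this rigorous, and the solution of Theorem \ref{main2} realizes the same balance.

Several tools are classical. Lemma \ref{pos} is a version of the logarithmic estimate of Nash \cite{Nash} and Moser \cite{Moser}, in which we keep track of the size of the drift. Inequality \eqref{hardy} is a parabolic form of the Stein--Weiss inequality \cite{SW}. Cut-off functions with Neumann conditions, and the principle that small local mass excludes blow-up, are familiar from the work of Nagai, Senba and Suzuki \cite{NSS}. The use of the integrated radial equation goes back to J\"ager and Luckhaus \cite{JL}.

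\subsection{Existing results on planar logistic Keller--Segel systems}
For a constant sensitivity $\chi$, Osaki, Tsujikawa, Yagi and Mimura \cite{OTYM} proved global existence for every $\mu>0$. Jin and Xiang \cite{JX} made the dependence on the parameters explicit; their bound for $u$ grows like $\exp(C\chi^2)$ as $\chi\to\infty$. Xiang \cite{Xiang} and Le \cite{Le} showed that the damping may be weakened by a logarithmic factor. Li, Liu and Mei \cite{LLM} treated unbounded repulsive sensitivities which are functions of the signal.

Blow-up in a disk is known when the sensitivity is constant and the damping coefficient vanishes like a suitable power of $|x|$. This is due to Fuest \cite{Fuest} for a parabolic--elliptic system and to Fuest, Lankeit and Mizukami \cite{FLM} for the fully parabolic one. In Theorem \ref{main2} the damping is quadratic with a constant coefficient, and the sensitivity grows only at the rate \eqref{fsize}.

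In control theory, Braz e Silva et al.\ \cite{BGPR} allowed singular bilinear controls in the signal equation, where the control multiplies a term of order zero. The closest work is \cite{SWY}, which treats bounded controls of the sensitivity and remarks on bounded matrix-valued ones. We know of no earlier global result for \eqref{KS} with large data and a general class of unbounded sensitivities $f(x,t)$.

\subsection{Structure of the paper}
Section \ref{sec2} collects notation and linear estimates. Theorems \ref{main1}, \ref{main2} and \ref{main3} are proved in Sections \ref{sec3}, \ref{sec4} and \ref{sec5}. The local existence theory is given in Appendix \ref{app}.

\section{Notations, functional setup and some known results}\label{sec2}

Replacing $(u,v,f)$ by $(\mu u,\mu v/\beta,\beta f/\mu)$, we assume from now on that
\[
\mu=\beta=1.
\]
The letters $C,c$ denote positive constants that depend \emph{only on $\Omega$, $D_u$ and $D_v$}. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and
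\[
B_\rho(y):=\{x\in\Omega:\ |x-y|<\rho\},\qquad y\in\overline\Omega.
\]
There is $\rho_0\in(0,1)$ such that the following hold for $y\in\overline\Omega$ and $0<\rho\le\rho_0$.

\begin{itemize}
\item The set $B_\rho(y)$ is star-shaped with respect to a disk of radius $\rho/8$, because $\partial\Omega$ is locally a graph of small slope. Hence $|B_\rho(y)|\ge c\rho^2$, and we have the Poincar\'e inequality
\begin{equation}\label{poinc}
\int_{B_\rho(y)}|w-\overline w|^2\le C\rho^2\int_{B_\rho(y)}|\nabla w|^2,
\end{equation}
where $\overline w$ is the mean of $w$ over $B_\rho(y)$.
\item There is $\zeta\in C^2(\overline\Omega;[0,1])$ such that
\begin{equation}\label{cut}
\zeta=1\text{ on }B_{\rho/2}(y),\quad\zeta=0\text{ on }\Omega\setminus B_\rho(y),\quad\partial_\nu\zeta=0,\quad\rho|\nabla\zeta|+\rho^2|\Delta\zeta|\le C.
\end{equation}
To see this, let $\Pi$ be the nearest point projection onto $\partial\Omega$. Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[1/16,\infty)$. The map $X(x):=x+\chi(\operatorname{dist}(x,\partial\Omega)/\rho)(\Pi(x)-x)$ satisfies $|X(x)-x|\le\rho/16$, $|DX|+\rho|D^2X|\le C$ and $\partial_\nu X=0$. Compose it with a standard cut-off function equal to $1$ for $|x-y|\le5\rho/8$ and to $0$ for $|x-y|\ge7\rho/8$.
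\end{itemize}

Let $S_u(t):=e^{tD_u\Delta}$ and $S_v(t):=e^{t(D_v\Delta-\alpha)}$ be the Neumann semigroups, and let $S$ be either of them. Its kernel $G$ is nonnegative and symmetric in $(x,y)$, and by \cite{EI,Mora},
\begin{equation}\label{gauss}
G(x,y,t)+\sqrt t\,|\nabla_xG(x,y,t)|\le Ct^{-1}e^{-c|x-y|^2/t},\qquad0<t\le1.
\end{equation}
We set $S(t)\nabla\cdot w:=-\int_\Omega\nabla_yG(\cdot,y,t)\cdot w(y)\,dy$. For $1\le p\le q\le\infty$ and $0<t\le1$, it follows that
\begin{equation}\label{LpLq}
\|S(t)\|_{L^p\to L^q}+\sqrt t\,\|\nabla S(t)\|_{L^p\to L^q}+\sqrt t\,\|S(t)\nabla\cdot\|_{L^p\to L^q}\le Ct^{\frac1q-\frac1p}.
\end{equation}
The same bounds hold for $t\le T$ with a constant that also depends on $T$.

We use maximal regularity in the following form \cite[Appendix]{FN}. If $v_0\in W^{3/2,4}_{\mathbf n}(\Omega)$ and $\psi\in L^4(\Omega_T)$, then the Neumann problem $\partial_tv-D_v\Delta v+\alpha v=\psi$, $v(0)=v_0$, has a unique solution in $X_4$, and
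\begin{equation}\label{maxreg}
\|v\|_{X_4}\le K(\Omega,T,D_v,\alpha)\big(\|v_0\|_{W^{3/2,4}(\Omega)}+\|\psi\|_{L^4(\Omega_T)}\big).
\end{equation}
Finally, we recall the embedding $W^{3/2,4}(\Omega)\hookrightarrow W^{1,q}(\Omega)$ for $q<\infty$, and Ladyzhenskaya's inequality $\|w\|_4^2\le C\|w\|_2\|w\|_{H^1(\Omega)}$.

\section{Proof of the main Theorem \ref{main1}}\label{sec3}

A number $\eps=\eps(\Omega,D_u,D_v)\in(0,1]$ will be fixed at the end of the proof of Proposition \ref{key}, and we put
\[
\kappa_0:=96/\eps.
\]
The constants $C,c$ never depend on $\eps$. The letter $K$ denotes constants that may depend on $\eps$, $M$, $\Omega$, $T$ and the coefficients, and ``$k$ is large'' means $k\ge K$.

\subsection{Local solutions and first estimates}

\begin{lemma}\label{local}
Let $u_0,v_0$ be as in Definition \ref{def}, and let $\|u_0\|_4+\|v_0\|_{W^{3/2,4}(\Omega)}+\|f\|_{L^{24}(\Omega_T)}\le M'$.
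\begin{enumerate}
\item[(a)] There is $t_1\in(0,\min\{1,T\}]$, depending only on $M'$, $\Omega$, $T$ and the coefficients, such that \eqref{KS} has a weak solution on $[0,t_1]$ with $\|u(t)\|_4\le M'+1$.
\item[(b)] For $T'\le T$ there is at most one weak solution on $[0,T']$. It satisfies $u\in C([0,T'];L^4(\Omega))$, the identity \eqref{weak} for all $\varphi\in L^2(0,T';H^1(\Omega))$, and Duhamel's formula. The left side of \eqref{bound}, taken on $[0,T']$, is bounded in terms of $\sup_{t\le T'}\|u(t)\|_4$ and the quantities listed in {\rm(a)}.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app}. Under the hypotheses of Theorem \ref{main1} the lemma applies with $M'=K$. We fix $T'\in[t_1,T]$ and a weak solution $(u,v)$ on $[0,T']$, and write
\[
b:=f\nabla v.
\]
Our aim is to bound $u$ independently of $T'$.

Integration of the first equation gives $\|u(t)\|_1+\int_0^t\|u\|_2^2\le e^{rt}\|u_0\|_1$. Testing the second equation with $v-\Delta v$ then bounds $v$ in $L^\infty(0,T';H^1)\cap L^2(0,T';H^2)$. By Ladyzhenskaya's inequality,
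\begin{equation}\label{basic}
\sup_{t\le T'}\big(\|u(t)\|_1+\|v(t)\|_4+\|\nabla v(t)\|_2\big)+\|u\|_{L^2(\Omega_{T'})}+\|\nabla v\|_{L^4(\Omega_{T'})}\le K.
\end{equation}

For integers $k\ge2$ we set
\[
H_k:=\eps^2\log k,\qquad F_k:=k\sqrt{H_k},\qquad g_k:=|f|\,\mathbf 1_{\{|f|>F_k\}}.
\]
For large $k$ we have $\Psi(F_k)\ge\frac23\eps k$. Since $s^8\le Ke^{\kappa_0\Psi(s)/4}$, it follows that $s^8\le Ke^{-48k}e^{\kappa_0\Psi(s)}$ for $s>F_k$. Therefore
\begin{equation}\label{split}
|f|\le F_k+g_k,\qquad\|g_k\|_{L^8(\Omega_T)}\le K2^{-6k}.
\end{equation}

\subsection{The signal gradient on dyadic annuli}
Given $x_0\in\overline\Omega$ and $j\in\mathbb Z$, let
\[
A_j:=B_{2^{-j}}(x_0)\setminus B_{2^{-j-1}}(x_0),\qquad A_j^*:=A_{j-1}\cup A_j\cup A_{j+1}.
\]
It is essential below that the constant in the next lemma is independent of $\theta$.

\begin{lemma}\label{annuli}
Let $\psi\in L^2(\Omega\times(-\infty,t_0))$ vanish for $t<t_0-1$, and let $z(t):=\int_{-\infty}^tS_v(t-s)\psi(s)\,ds$. Then, for every $\theta>0$,
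\[
\sum_{j\ge0}\frac1{\theta4^{-j}}\int_{t_0-\theta4^{-j}}^{t_0}\int_{A_j^*}|\nabla z|^2\le C\|\psi\|_{L^2}^2.
\]
\end{lemma}

\begin{proof}
Translate so that $(x_0,t_0)=(0,0)$. For $P=(x,t)\in\R^3$ put $|P|_*:=(|x|^2+|t|)^{1/2}$. We first show that
\begin{equation}\label{hardy}
\int_{-\infty}^0\int_\Omega\frac{|\nabla z|^2}{|x|^2+|t|}\le C\|\psi\|_{L^2}^2.
\end{equation}
By \eqref{gauss}, $|\nabla z(P)|\le C\int|P-P'|_*^{-3}|\psi(P')|\,dP'$. The set $\{|P|_*<R\}$ has measure $CR^4$. So the two integrals below converge, and scaling gives
\[
\int_{\R^3}\frac{|P'|_*^{-2}}{|P|_*|P-P'|_*^3}\,dP'\le C|P|_*^{-2},\qquad
\int_{\R^3}\frac{|P|_*^{-2}}{|P|_*|P-P'|_*^3}\,dP\le C|P'|_*^{-2}.
\]
Schur's test with the weight $|P|_*^{-2}$ yields \eqref{hardy}.

If $\theta\ge1$, then $|x|^2+|t|\le5\theta4^{-j}$ in the $j$th term of the sum. The sets $A_j^*$ have bounded overlap, so the assertion follows from \eqref{hardy}.

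Let $\theta<1$. Choose $\phi_j$ with values in $[0,1]$, equal to $1$ on $A_j^*$, vanishing outside $U_j:=A_{j-1}^*\cup A_{j+1}^*$, and with $|\nabla\phi_j|\le C2^j$. The Neumann condition gives
\[
\frac d{dt}\int_\Omega\phi_j^2|\nabla z|^2=-2\int_\Omega\partial_tz\,\big(\phi_j^2\Delta z+2\phi_j\nabla\phi_j\cdot\nabla z\big).
\]
The supremum of a function on an interval is at most its mean plus its total variation. Hence
\[
\sup_{-4^{-j}\le t\le0}\int_{A_j^*}|\nabla z(t)|^2\le C\int_{-4^{-j}}^0\int_{U_j}\Big(\frac{|\nabla z|^2}{|x|^2+|t|}+|\partial_tz|^2+|\Delta z|^2\Big).
\]
The left side dominates the $j$th term of the sum. Testing the equation for $z$ with $\partial_tz$ and with $-\Delta z$ gives $\|\partial_tz\|_{L^2}+\|\Delta z\|_{L^2}\le C\|\psi\|_{L^2}$. We conclude by summing over $j$ and using \eqref{hardy}.
\end{proof}

\subsection{A quantitative positivity estimate}

\begin{lemma}\label{pos}
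Let $y\in\overline\Omega$, $0<2\ell\le\rho_0$, $I=(t_0-\tau,t_0)\subset(0,T')$, $\lambda>0$ and $H\ge1$. Assume that
\begin{equation}\label{poshyp}
\big|\{u>\lambda\}\cap(B_\ell(y)\times I)\big|\ge\frac{\ell^4}H,\qquad\tau+\iint_{B_{2\ell}(y)\times I}(|b|^2+u)\le H\ell^2.
\end{equation}
Then $\big|\{x\in B_\ell(y):\ u(x,t_0)\ge\lambda e^{-CH}\}\big|\ge c\ell^2$.
\end{lemma}

\begin{proof}
Let $N\ge4H$. Put $\eta_0(s):=s-1-\log s$ for $0<s\le1$ and $\eta_0(s):=0$ for $s\ge1$, and define
\[
\eta(s):=\eta_0(s/\lambda+e^{-N})\quad(s\ge0),\qquad W:=\eta(u).
\]
Then $0\le W\le N$, and $W=0$ where $u>\lambda$. The derivative $\eta'$ is bounded and Lipschitz, and
\[
-1\le s\eta'(s)\le0,\qquad\eta'(s)^2\le\eta''(s),\qquad s^2\eta''(s)\le1.
\]
Let $\phi$ take values in $[0,1]$, vanish outside $B_{2\ell}(y)$, and satisfy $|\nabla\phi|\le C/\ell$. Testing with $\phi^2\eta'(u)$ and using Young's inequality, we find
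\begin{align*}
\frac d{dt}\int_\Omega\phi^2W
&=-\int_\Omega(D_u\nabla u-ub)\cdot\big(\phi^2\eta''(u)\nabla u+2\phi\eta'(u)\nabla\phi\big)+\int_\Omega\phi^2\eta'(u)(ru-u^2)\\
&\le-\frac{D_u}2\int_\Omega\phi^2\eta''(u)|\nabla u|^2+C\int_\Omega\big(|\nabla\phi|^2+\phi^2|b|^2+\phi^2u\big).
\end{align*}
Since $\eta''(u)|\nabla u|^2\ge|\nabla W|^2$, the second hypothesis gives
\begin{equation}\label{logest}
\int_\Omega\phi^2W(t_0)+\frac{D_u}2\int_t^{t_0}\!\int_\Omega\phi^2|\nabla W|^2\le\int_\Omega\phi^2W(t)+CH\ell^2\qquad(t\in\overline I).
\end{equation}

Take first $\phi=1$ on $B_\ell(y)$ and $t=t_0-\tau$. Then $\iint_{B_\ell(y)\times I}|\nabla W|^2\le CN\ell^2$. Let $\overline W(t)$ be the mean of $W(t)$ over $B_\ell(y)$. By \eqref{poinc},
\[
\overline W(t)^2\,\big|\{u(t)>\lambda\}\cap B_\ell(y)\big|\le C\ell^2\int_{B_\ell(y)}|\nabla W(t)|^2.
\]
Integrating over $I$ and using the first hypothesis, we find $t\in\overline I$ with $\overline W(t)\le C\sqrt{HN}$.

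Now apply \eqref{logest} with this $t$, and with $\phi$ equal to $1$ on $B_{\ell/2}(y)$ and to $0$ outside $B_\ell(y)$. It shows that the mean of $W(t_0)$ over $B_{\ell/2}(y)$ is at most $C\sqrt{HN}$. Fix $N$ as a sufficiently large constant multiple of $H$, so that this mean is at most $N/4$. Then $W(t_0)\le N/2$ on at least half of $B_{\ell/2}(y)$. Since $\eta_0(s)\ge-1-\log s$, on that set we have
\[
u(t_0)/\lambda+e^{-N}\ge e^{-1-N/2}\ge2e^{-N}.\qedhere
\]
\end{proof}

\subsection{Decay of the local mass}
For $k\ge2$ let
\[
m_k:=\sup\Big\{\int_{B_{2^{-k}}(y)}u(t):\ y\in\overline\Omega,\ 0\le t\le T'\Big\},\qquad\omega_k:=\frac1{k(\log k)^{3/4}}.
\]

\begin{proposition}\label{key}
The number $\eps=\eps(\Omega,D_u,D_v)$ can be chosen so that, for all large $k$,
\[
m_k\ge\omega_k\quad\Longrightarrow\quad m_{5k}\le m_k/25.
\]
\end{proposition}

\begin{proof}
Write $m=m_k$, $\rho=2^{-k}$, $H=H_k$ and $F=F_k$, so that $F^2=k^2H$. Suppose that $m\ge\omega_k$ and $m_{5k}>m/25$. Choose $(x_0,t_0)$ with
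\begin{equation}\label{conc}
\int_{B_{\rho^5}(x_0)}u(t_0)>\frac m{25}.
\end{equation}
Balls written without a center, and all annuli, are centered at $x_0$. For $t_0\le t_1$ the integral in \eqref{conc} is at most $K\rho^{15/2}$, by Lemma \ref{local}(a). So for large $k$ we have $t_0>t_1>\rho^4$, and also $\rho\le\rho_0$ and $H\ge1$.

If $\zeta$ is a cut-off function as in \eqref{cut}, of any radius, and $t<t_0$, then
\begin{equation}\label{massid}
\int_\Omega\zeta u(t_0)+\int_t^{t_0}\!\int_\Omega\zeta u^2=\int_\Omega\zeta u(t)+\int_t^{t_0}\!\int_\Omega u\,(D_u\Delta\zeta+r\zeta+b\cdot\nabla\zeta).
\end{equation}
We proceed in five steps.

\medskip\noindent\textbf{Step 1. Localization.}
By \eqref{basic} and \eqref{split}, the norm of $b$ in $L^2(\Omega\times(t_0-\rho^4,t_0))$ is at most $KF\rho^2+K\rho^6$. Use \eqref{massid} with radius $\rho$ and $t=t_0-\rho^4$. For large $k$ we get
\begin{equation}\label{budget}
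\iint_Qu^2\le m+KF\rho\le2m,\qquad Q:=B_{\rho/2}\times(t_0-\rho^4,t_0).
\end{equation}
Let $z$ be the function of Lemma \ref{annuli} with $\psi=u\mathbf 1_Q$. For $t_0-\rho^4<t<t_0$,
\[
(v-z)(t)=S_v(t-t_0+\rho^4)v(t_0-\rho^4)+\int_{t_0-\rho^4}^tS_v(t-s)\big(u(s)\mathbf 1_{\Omega\setminus B_{\rho/2}}\big)\,ds.
\]
On $B_{\rho/4}\times(t_0-\rho^4/2,t_0)$ both terms have gradient at most $K\rho^{-3}$. For the first term this follows from \eqref{LpLq} with $(p,q)=(4,\infty)$, and for the second from $|\nabla_xG|\le C|x-y|^{-3}$; in both cases we use \eqref{basic}. On this set, therefore,
\[
|b|\le F|\nabla z|+KF\rho^{-3}+g_k|\nabla v|.
\]
Let $\rho^5\le R\le\rho^4$, and let $U\subset B_{2R}\times(t_0-R^2,t_0)$ be measurable. For large $k$ we obtain
\begin{equation}\label{drift}
\iint_U|b|^2\le3F^2\iint_U|\nabla z|^2+KF^2\rho^{-6}R^4+K\rho^{12}\le3k^2H\iint_U|\nabla z|^2+\rho R^2.
\end{equation}

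\medskip\noindent\textbf{Step 2. Good scales.}
Two constants $\gamma,\gamma'\in(0,1)$, depending only on $\Omega,D_u,D_v$, will be chosen in Steps 3 and 4. Until each is chosen, $C$ and $c$ are independent of it. Put $\theta:=\gamma/H$, and let $n$ be the least nonnegative integer with $4^{-n}\le\gamma'km\theta$. Set
\[
w_i:=2^{-i}+2^{i-n}\quad(0\le i\le n),\qquad\text{so that}\quad w_0\ge1,\quad w_i\le2,\quad\sum_{i=0}^nw_i\le4.
\]
For $4k\le j<5k$ define
\[
R_j:=2^{-j},\qquad\tau_j:=\theta R_j^2,\qquad I_j:=(t_0-\tau_j,t_0),\qquad I_j':=(t_0-\tau_j,t_0-\tau_j/4),
\]
\[
d_j:=\iint_{B_{\rho/2}\times I_j'}u^2+\iint_{A_j\times I_j}u^2+\sum_{i=0}^n\frac{w_i}{\tau_j}\iint_{A_{j+i}^*\times I_j}|\nabla z|^2.
\]
The intervals $I_j'$ are disjoint, and so are the annuli $A_j$. We use \eqref{budget} and, for each $i$, Lemma \ref{annuli} with $4^i\theta$ in place of $\theta$. This gives $\sum_jd_j\le Cm$. Hence at least $k/2$ of the indices satisfy
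\begin{equation}\label{good}
d_j\le Cm/k.
\end{equation}
We call these indices good. In Steps 3 and 4 we fix a good $j$ and write $R,\tau,I,I'$ for $R_j,\tau_j,I_j,I_j'$.

\medskip\noindent\textbf{Step 3. A fixed part of the mass is in $B_R$ throughout $I$.}
By \eqref{drift}, \eqref{good} and $w_0\ge1$,
\[
\iint_{A_j\times I}|b|^2\le CHkm\tau+\rho R^2=(C\gamma km+\rho)R^2.
\]
Use \eqref{massid} with radius $R$. Then $\zeta=1$ on $B_{\rho^5}$, and $\nabla\zeta=0$ outside $A_j$. For $t\in I$, by \eqref{conc}, \eqref{good} and the Cauchy--Schwarz inequality,
\[
\frac m{25}\le\int_{B_R}u(t)+(C\gamma+r\tau)m+C(\gamma m^2+\rho m)^{1/2}.
\]
We fix $\gamma$ small. Since $r\tau$ and $\rho/m$ tend to zero as $k\to\infty$, for large $k$ we obtain
\begin{equation}\label{stay}
\int_{B_R}u(t)\ge\frac m{50}\qquad(t\in I).
\end{equation}

\medskip\noindent\textbf{Step 4. Choice of a small ball.}
Let
\[
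\lambda_j:=\frac m{100\pi R^2},\qquad E:=\{(x,t)\in B_R\times I':\ u(x,t)>\lambda_j\},\qquad h:=2^{-n}R.
\]
By \eqref{stay}, $\iint_Eu\ge m|I'|/100$. The Cauchy--Schwarz inequality and \eqref{good} give $|E|\ge c\,km\tau^2$. Since $h^2\le\gamma'km\tau$, we can fix $\gamma'$ so that $|E|\ge8h^2\tau$. As $|E|\le\pi R^2\tau$, this forces $n\ge1$, and the minimality of $n$ yields
\begin{equation}\label{hlow}
h^2\ge c\,km\tau.
\end{equation}

The part of $E$ outside $B_h\times I'$ has measure at least $4h^2\tau$, and $B_R\setminus B_h=A_j\cup\dots\cup A_{j+n-1}$. So there is $i\in\{0,\dots,n-1\}$ with
\[
|E\cap(A_{j+i}\times I')|\ge w_ih^2\tau.
\]
Put $R':=2^{-i}R$ and $\ell:=h/(8\sqrt{w_i})$. Note that
\[
w_i=\frac{R'}R+\frac h{R'}.
\]
In particular $w_i\ge(h/R')^2$, so $\ell\le R'/8$. Cover $A_{j+i}$ by at most $C(R'/\ell)^2$ sets $B_\ell(y)$ with $y\in A_{j+i}$. One of them satisfies
\begin{equation}\label{hyp1}
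|E\cap(B_\ell(y)\times I')|\ge c\,\frac{w_ih^2\tau\ell^2}{R'^2}\ge c\,\frac{w_i^2\tau\ell^4}{R'^2}\ge c\,\frac{\tau\ell^4}{R^2}\ge c\,\frac{\ell^4}H.
\end{equation}
Moreover $B_{2\ell}(y)\subset A_{j+i}^*\subset B_{2R}$. Hence \eqref{drift}, \eqref{good} and \eqref{hlow} give
\[
\iint_{B_{2\ell}(y)\times I}|b|^2\le CH\frac{km\tau}{w_i}+\rho R^2\le CH\ell^2+\rho R^2.
\]
From \eqref{hlow}, $w_i\le2$, $m\ge\omega_k$ and $H\le\log k$ we get
\begin{equation}\label{llow}
\ell^2\ge c\,\tau(\log k)^{-3/4}\ge cR^2(\log k)^{-2}.
\end{equation}
For large $k$ this implies $\rho R^2\le\ell^2$ and $\tau+\iint_{\Omega\times I}u\le K\tau\le K(\log k)^{3/4}\ell^2\le H\ell^2$. Thus
\begin{equation}\label{hyp2}
\tau+\iint_{B_{2\ell}(y)\times I}(|b|^2+u)\le CH\ell^2.
\end{equation}

\medskip\noindent\textbf{Step 5. Summation over the good scales.}
By \eqref{hyp1} and \eqref{hyp2}, Lemma \ref{pos} applies with $CH$ in place of $H$. In view of \eqref{llow}, there is $C_1=C_1(\Omega,D_u,D_v)\ge1$ such that every good $j$ satisfies
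\[
\big|\{x\in B_\rho:\ u(x,t_0)\ge a_j\}\big|\ge cR_j^2(\log k)^{-2},\qquad a_j:=\lambda_je^{-C_1H}.
\]
The intervals $(a_j/4,a_j)$ are disjoint. Integrating the distribution function of $u(t_0)$ over them, we obtain
\[
m\ge\int_{B_\rho}u(t_0)\ge c\sum_{j\text{ good}}a_jR_j^2(\log k)^{-2}\ge c\,m\,k^{1-C_1\eps^2}(\log k)^{-2}.
\]
We choose $\eps:=(2C_1)^{-1/2}$. Then the last inequality is false for large $k$, which proves the proposition.
\end{proof}

\begin{corollary}\label{decay}
We have $m_k\le K\omega_k$ for all $k\ge2$.
\end{corollary}

\begin{proof}
Let $y_k:=m_k/\omega_k$. Both $m_k$ and $\omega_k$ are nonincreasing, and $\omega_k\le10\,\omega_{5k}$ for $k\ge5$. Thus $y_{k'}\le10y_k$ whenever $5\le k\le k'\le5k$. Together with Proposition \ref{key}, this gives $y_{5k}\le\max\{10,y_k\}$ for $k\ge k_0$, where $k_0\le K$. By \eqref{basic}, $y_k\le K$ for $k\le k_0$. The bound follows by induction for the indices $5^ik_0$, and then for the indices between them.
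\end{proof}

\subsection{Proof of Theorem \ref{main1}}
By Lemma \ref{local}, the number
\[
\Lambda:=\sup_{t_1/2\le t\le T'}\|u(t)\|_\infty
\]
is finite, and $\|u(t)\|_\infty\le K$ on $[t_1/2,t_1]$. We claim that $\Lambda\le K$. To prove this we may assume that $16^k\le\Lambda<16^{k+1}$ with $k$ large. Put $\rho:=2^{-k}$, and let $\overline m:=K\omega_k\ge\max\{m_k,\omega_k\}$ be given by Corollary \ref{decay}.

Let $0<s\le\rho^2$ and $t_1/2\le t\le T'$. Each square of side $\sqrt s/2$ carries at most the mass $\overline m$ of $u(t)$. Summing \eqref{gauss} over a grid of such squares, we get
\begin{equation}\label{morrey}
\|S(s)u(t)\|_\infty+\sqrt s\,\|\nabla S(s)u(t)\|_\infty\le C_2\min\{\Lambda,\overline m/s\}.
\end{equation}
Put $\tau:=4C_2\overline m/\Lambda$. For large $k$ we have $\tau\le\rho^2\le t_1/4$. For $t\ge3t_1/4$, Duhamel's formula for $v$ on $(t-\rho^2,t)$, together with \eqref{LpLq}, \eqref{basic} and \eqref{morrey}, gives
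\[
\|\nabla v(t)\|_\infty\le K\rho^{-3/2}+C_2\int_0^\infty s^{-1/2}\min\{\Lambda,\overline m/s\}\,ds\le K\sqrt{\Lambda\overline m}.
\]
For $t\in[t_1,T']$ we apply Duhamel's formula for $u$ on $(t-\tau,t)$ and discard the term $-u^2$. By \eqref{LpLq}, \eqref{split} and \eqref{morrey},
\begin{align*}
\|u(t)\|_\infty&\le\frac{C_2\overline m}\tau+r\tau\Lambda+K\Lambda\sqrt{\Lambda\overline m}\int_0^\tau\big(F_ks^{-1/2}+s^{-5/8}\|g_k(t-s)\|_8\big)\,ds\\
&\le\Lambda\Big(\frac14+r\rho^2+KF_k\omega_k+K\rho^4\Big).
\end{align*}
Here we used that $s^{-5/8}\in L^{8/7}(0,1)$ and $\sqrt\Lambda\le4\rho^{-2}$. Since $F_k\omega_k=\eps(\log k)^{-1/4}$, the right side is at most $\Lambda/2$ for large $k$. Hence $\Lambda\le\max\{K,\Lambda/2\}$, and the claim follows.

Consequently $\sup_{t\le T'}\|u(t)\|_4\le K$, and Lemma \ref{local}(b) gives \eqref{bound} on $[0,T']$ with $K$ independent of $T'$. Extend $f$ by zero beyond $T$. Lemma \ref{local}(a), applied at the initial time $T'$, prolongs the solution by an amount independent of $T'$. After finitely many steps we reach $T$. Uniqueness is part of Lemma \ref{local}(b).\qed

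\section{Proof of the second main Theorem}\label{sec4}

We prescribe a density that blows up, solve the linear equation for the signal, and then read off the control from the first equation. The work lies in bounding this control.

Let $\Omega=\{|x|^2<\sigma\}$. We regard radial functions as functions of $s=|x|^2\in[0,\sigma]$, and subscripts denote derivatives. Put
\begin{equation}\label{NZ}
Z:=-sv_s,\qquad N:=-4D_usu_s+\int_0^s(u_t-ru+u^2)\,ds'.
\end{equation}
For a scalar radial control, $\Delta u=4(su_s)_s$ and $\nabla\cdot(uf\nabla v)=-4(ufZ)_s$. So the first equation of \eqref{KS} holds if $4ufZ=N$. The second equation implies
\begin{equation}\label{Zeq}
\mathcal LZ:=Z_t-4D_vsZ_{ss}+\alpha Z=-su_s.
\end{equation}
We need an upper bound for $|N|/u$ and a lower bound for $Z$.

\medskip\noindent\textbf{Step 1. The density.}
For $0\le t<T_*$ set
\[
\tau:=T_*-t,\qquad L:=\log\frac1\tau,\qquad\xi:=\frac s\tau,\qquad p:=\frac{\sqrt{\log L}}L.
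\]
We take $T_*$ small, depending on $\sigma$ and the coefficients, so that $L$ is as large as needed. In particular $\tau\le\min\{1,\sigma/4\}$ and $\log L\ge1+r$. Define
\[
P(\xi,L):=\frac1{L+e^\xi}+pe^{-\xi},\qquad\Phi:=\frac P\tau,\qquad
\Theta:=\frac1{(s+\tau)\log^2\big(e^2(\sigma+1)/(s+\tau)\big)}.
\]
The first term of $P$ carries most of the collapsing mass, and the second produces the signal gradient. The function $\Theta$ represents the mass left behind. Direct computation gives
\begin{gather}
-P\le P_\xi\le0,\qquad|P_L|\le\frac PL,\qquad P\le2e^{-\xi},\qquad\int_\xi^\infty P\,d\xi'\le(L+1)P,\label{Pprop}\\
0\le\Theta_t=-\Theta_s\le\frac\Theta{s+\tau},\qquad\int_0^\sigma\Theta\,ds\le\frac12,\qquad\frac1{4L^2\tau(1+\xi)}\le\Theta\le\frac1{L^2\tau}.\label{Tprop}
\end{gather}
Fix a smooth nonincreasing function $\chi$ on $[0,\sigma]$ with $\chi=1$ on $[0,\sigma/4]$ and $\chi=0$ on $[\sigma/2,\sigma]$. We take
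\begin{equation}\label{ansatz}
u:=1+\chi\,(a\Phi+\Theta),
\end{equation}
and determine the amplitude $a=a(L)$ from the mass balance
\begin{equation}\label{balance}
\int_0^\sigma(u_t-ru+u^2)\,ds=0.
\end{equation}

Let a dot denote $d/dL=\tau\,d/dt$, and put $\mathcal M:=\int_0^\sigma\chi\Phi\,ds$ and $\mathcal Q:=\tau\int_0^\sigma\chi^2\Phi^2\,ds$. Then \eqref{balance} reads
\[
\mathcal M\dot a+(\dot{\mathcal M}+e_1)a+\mathcal Qa^2+e_0=0,
\]
where
\[
e_1:=\tau\int_0^\sigma\chi\Phi\,(2+2\chi\Theta-r)\,ds,\qquad e_0:=\tau\int_0^\sigma\big(\chi\Theta_t+(1+\chi\Theta)^2-r(1+\chi\Theta)\big)\,ds.
\]
By \eqref{Pprop} and \eqref{Tprop}, both $e_0$ and $e_1$ are $O(L^{-2})$. Replacing $\chi$ by $1$ and $(0,\sigma)$ by $(0,\infty)$ changes $\mathcal M$, $\dot{\mathcal M}$ and $\mathcal Q$ by $O(e^{-c/\tau})$. Moreover,
\[
\int_0^\infty\frac{d\xi}{L+e^\xi}=\frac{\log(1+L)}L,\qquad\int_0^\infty\frac{d\xi}{(L+e^\xi)^2}=\frac{\log(1+L)}{L^2}-\frac1{L(1+L)},
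\]
and the other terms of $\int_0^\infty P^2\,d\xi$ add up to $p^2/2+O(p/L)$. Hence, as $L\to\infty$,
\[
\mathcal M\sim\frac{\log L}L,\qquad\dot{\mathcal M}\sim-\frac{\log L}{L^2},\qquad\mathcal Q\sim\frac{3\log L}{2L^2}.
\]
The equation for $a$ thus takes the form
\[
L\dot a=(1+o(1))\,a-\big(\tfrac32+o(1)\big)\,a^2+o(1),
\]
where each $o(1)$ is a smooth function of $L$ alone. For large $L$ the right side is positive at $a=1/2$, negative at $a=1$, and at most $1$ in modulus in between. The solution with $a=1$ at $t=0$ therefore exists for all $t<T_*$, and
\begin{equation}\label{aprop}
\tfrac12\le a\le1,\qquad|\dot a|\le1/L.
\end{equation}
The function $u$ is smooth for $t<T_*$ and nonincreasing in $s$. It satisfies $u\ge1$, $\chi\Phi+\chi\Theta\le2u$ and $\int_0^\sigma u\,ds\le C$.

\medskip\noindent\textbf{Step 2. The flux.}
We claim that
\begin{equation}\label{Nbound}
|N|\le C(\log L)\min\{1,\xi\}\,(1-s/\sigma)\,u.
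\end{equation}
By \eqref{Pprop} and \eqref{aprop},
\begin{equation}\label{Phit}
(a\Phi)_t=a(\xi\Phi)_s+\frac{\dot aP+aP_L}{\tau^2},\qquad|\dot aP+aP_L|\le\frac{2P}L.
\end{equation}

\emph{The region $s\le\tau$.} Here $\chi=1$ and $|u_s|\le u/\tau$, so $u(0,t)\le e\,u(s,t)$. Also $|u_t|+ru+u^2\le Cu/\tau$. Then \eqref{NZ} gives $|N|\le C\xi u$.

\emph{The region $\tau\le s\le\sigma/2$.} By \eqref{balance}, the integral in \eqref{NZ} may be replaced by $-\int_s^\sigma$. On the support of $\chi'$ we have $\Phi+\xi\Phi+\Theta\le C$. We use \eqref{Pprop}, \eqref{Tprop}, \eqref{Phit}, the monotonicity of $\chi$ and $u$, and one integration by parts, and obtain
\begin{align*}
s|u_s|&\le\xi\chi\Phi+\chi\Theta+C,&
\Big|\int_s^\sigma\chi\,(a\Phi)_t\,ds'\Big|&\le\xi\chi\Phi+4\chi\Phi+C,\\
0\le\int_s^\sigma\chi\Theta_t\,ds'&\le\chi\Theta,&
\int_s^\sigma(ru+u^2)\,ds'&\le C(1+r)u.
\end{align*}
Hence $|N|\le C\xi\chi\Phi+Cu\log L$. If $\xi\le4\log L$, then $\xi\chi\Phi\le8u\log L$. If $\xi\ge4\log L$, then
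\[
\xi\Phi\le\frac{Ce^{-\xi/2}}{\tau(1+\xi)}\le\frac C{L^2\tau(1+\xi)}\le C\Theta,
\]
so that $\xi\chi\Phi\le Cu$.

\emph{The region $s\ge\sigma/2$.} Here $u=1$, and \eqref{balance} gives $N=(r-1)(\sigma-s)$. This completes the proof of \eqref{Nbound}.

\medskip\noindent\textbf{Step 3. The signal.}
Let
\[
Y:=1-\chi e^{-\xi}-\frac s\sigma,\qquad\underline Z:=\frac{pY}{2+8D_v}.
\]
The function $Y$ vanishes at $s=0$ and equals $1-s/\sigma$ for $s\ge\sigma/2$. For $s\le\sigma/2$ we have $1-e^{-\xi}\ge(1-e^{-1})\min\{1,\xi\}$ and $s/\sigma\le\frac12\min\{1,\xi\}$, so $Y\ge\frac18\min\{1,\xi\}$. Altogether,
\begin{equation}\label{Ylow}
Y\ge\tfrac18\min\{1,\xi\}\,(1-s/\sigma).
\end{equation}

We check that $\mathcal L\underline Z\le-su_s$. We have
\[
\mathcal L(pY)=(p_t+\alpha p)Y+p\,(Y_t-4D_vsY_{ss}),\qquad\frac{p_t}p+\alpha\le\alpha-\frac1{2\tau L},
\]
and the last expression tends to $-\infty$ as $\tau\to0$. On $[0,\sigma/4]$,
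\[
Y_t-4D_vsY_{ss}=(1+4D_v)\frac{\xi e^{-\xi}}\tau,\qquad\text{so}\qquad\mathcal L\underline Z\le\frac{p\,\xi e^{-\xi}}{2\tau}\le-su_s.
\]
On $[\sigma/4,\sigma/2]$ we have $|Y_t-4D_vsY_{ss}|\le C$ and $Y\ge1/8$. On $[\sigma/2,\sigma]$ we have $Y_t=Y_{ss}=0$. On both of these intervals, $\mathcal L\underline Z\le0\le-su_s$ if $T_*$ is small.

Now set
\[
u_0:=u(\cdot,0),\qquad v_0(s):=\int_s^\sigma\frac{\underline Z(s',0)}{s'}\,ds'.
\]
These functions are nonnegative and smooth on $[0,\sigma]$, and their derivatives vanish at $\sigma$. Let $v$ be the solution of the linear Neumann problem for the signal, with source $u$ and datum $v_0$. It is radial and nonnegative, classical on $\overline\Omega\times[0,T_*)$, and smooth in the interior.

The function $Z=-\frac12x\cdot\nabla v$ is continuous and satisfies \eqref{Zeq}. It equals $\underline Z$ when $t=0$, $s=0$ or $s=\sigma$. Since $\mathcal L(Z-\underline Z)\ge0$ and $\alpha>0$, the difference $Z-\underline Z$ cannot have a negative minimum on $[0,\sigma]\times[0,T']$ for any $T'<T_*$. By \eqref{Ylow},
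\begin{equation}\label{Zlow}
Z\ge c\,p\min\{1,\xi\}\,(1-s/\sigma).
\end{equation}

\medskip\noindent\textbf{Step 4. The control.}
Define $f:=N/(4uZ)$ for $0<s<\sigma$ and $t<T_*$, and $f:=0$ otherwise. By \eqref{Nbound} and \eqref{Zlow}, there is $C_*=C_*(\Omega,D_u,D_v)\ge1$ with
\[
|f|\le C_*\frac{\log L}p=C_*L\sqrt{\log L}.
\]
Hence $\Psi(|f|)\le C_*L$. With $\kappa_1:=1/(2C_*)$ we get $\exp(\kappa_1\Psi(|f|))\le(T_*-t)^{-1/2}$ for $t<T_*$, and \eqref{fsize} follows.

The flux $uf\nabla v=-xN/(2s)$ is smooth for $t<T_*$, vanishes on $\partial\Omega$, and has divergence $-N_s$. So $(u,v)$ is a weak solution on $[0,T']$ for every $T'<T_*$. Since $f\in L^{24}(\Omega_T)$, it is the only one, by Lemma \ref{local}(b). Finally, $u\ge p/(2e\tau)$ for $|x|^2\le\tau$. For $q>1$ this gives
\[
\|u(t)\|_q^q\ge\pi\tau\Big(\frac p{2e\tau}\Big)^q\longrightarrow\infty\qquad\text{as }t\uparrow T_*.
\]
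A weak solution on $[0,T]$ would coincide with $(u,v)$ before $T_*$, and its first component would be bounded in $L^4(\Omega)$. Hence there is none.\qed

\section{Proof of the existence of optimal controls}\label{sec5}

\begin{proof}[\bf Proof of Theorem \ref{main3}]
We use the direct method, as in \cite{SWY}. With $l:=\log(e+s)\ge1$, differentiation gives $\Psi'\ge1/(2\sqrt l)$ and $\Psi''\ge-1/(el)$. Since $\kappa_0\ge2$, we have $\kappa_0\Psi'^2+\Psi''\ge0$. Thus $e^{\kappa_0\Psi}$ is increasing and convex, and $\E_{\kappa_0}$ is convex. By Fatou's lemma $\E_{\kappa_0}$ is lower semicontinuous on $L^4(\Omega_T)$, hence weakly lower semicontinuous.

By Theorem \ref{main1} the infimum is finite. Let $(u_n,v_n,f_n)$ be a minimizing sequence. Under either hypothesis $\E_{\kappa_0}(f_n)$ is bounded. So $(f_n)$ is bounded in $L^{24}(\Omega_T)$, and by \eqref{bound} the states are bounded in $W_4\times X_4$. Along a subsequence, $f_n\rightharpoonup f\in\mathcal F$ in $L^{24}(\Omega_T)$. By the Aubin--Lions--Simon lemma \cite{Simon}, we may also assume that $u_n$ converges to some $u\in W_4$ in $L^2(0,T;L^4(\Omega))$ and in $C([0,T];(H^1(\Omega))')$.

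The bound in $C([0,T];L^4(\Omega))$ now gives $u_n\to u$ in $L^4(\Omega_T)$ and $u_n(T)\rightharpoonup u(T)$ in $L^2(\Omega)$. By \eqref{maxreg}, $v_n$ converges in $X_4$ to some $v$. Hence $u_n\nabla v_n\to u\nabla v$ in $L^3(\Omega_T)$, and $u_nf_n\nabla v_n\rightharpoonup uf\nabla v$ in $L^2(\Omega_T)$. We can therefore pass to the limit in Definition \ref{def}, so that $(u,v,f)\in\mathcal S_{\rm ad}$. Each term of $J+\gamma_e\E_{\kappa_0}$ is lower semicontinuous under these convergences, and so $(u,v,f)$ is a minimizer.
\end{proof}

\appendix
\section{Proof of Lemma \ref{local}}\label{app}

Here $K$ depends on $M'$, $\Omega$, $T$ and the coefficients, and $K_A$ depends also on $A$. For $T'\le T$ let $\mathcal X_{T'}:=L^\infty(0,T';L^4(\Omega))$. Given $u\in\mathcal X_{T'}$, let $V[u]$ be the solution of the signal equation with source $u$ and datum $v_0$. Extending $u$ by zero and using \eqref{maxreg}, we get
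\[
\sup_{t\le T'}\|\nabla V[u]\|_{24}\le K(1+\|u\|_{\mathcal X_{T'}}),\qquad\sup_{t\le T'}\|\nabla V[u]-\nabla V[\tilde u]\|_{24}\le K\|u-\tilde u\|_{\mathcal X_{T'}}.
\]
Define
\[
\mathcal R(u)(t):=S_u(t)u_0-\int_0^tS_u(t-s)\nabla\cdot\big(uf\nabla V[u]\big)(s)\,ds+\int_0^tS_u(t-s)(ru-u^2)(s)\,ds.
\]
By H\"older's inequality, $\|uf\nabla V\|_3\le\|u\|_4\|f\|_{24}\|\nabla V\|_{24}$. By \eqref{LpLq}, the operator $S_u(t)\nabla\cdot$ maps $L^3$ into $L^4$ and $L^\infty$ with norms at most $Kt^{-7/12}$ and $Kt^{-5/6}$. The operator $S_u(t)$ maps $L^2$ into these spaces with norms at most $Kt^{-1/4}$ and $Kt^{-1/2}$. All four powers of $t$ belong to $L^{24/23}(0,T)$. Hence, if $u$ and $\tilde u$ have norm at most $A$ in $\mathcal X_{T'}$, then
\begin{gather}
\|\mathcal R(u)(t)\|_4\le\|u_0\|_4+K_At^{3/8},\qquad\|\mathcal R(u)(t)-\mathcal R(\tilde u)(t)\|_4\le K_At^{3/8}\|u-\tilde u\|_{\mathcal X_t},\label{contr}\\
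t^{1/4}\|\mathcal R(u)(t)\|_\infty\le K_A.\label{smooth}
\end{gather}
Approximating the two source terms by smooth functions, we also see that $\mathcal R(u)\in C([0,T'];L^4(\Omega))$.

The functions $uf\nabla V[u]$ and $ru-u^2$ belong to $L^2(\Omega_{T'})$. So $\mathcal R(u)$ is the unique variational solution in $L^2(0,T';H^1)\cap H^1(0,T';(H^1)')$ of the linear heat equation with these sources, and its norm in that space is at most $K_A$. By density, the test functions in \eqref{weak} may be taken in $L^2(0,T';H^1)$. In particular, the first component of any weak solution is a fixed point of $\mathcal R$.

Conversely, let $u$ be a fixed point and put $v:=V[u]$. Then $b=f\nabla v\in L^4(\Omega_{T'})$. Test with $u^-:=\min\{u,0\}$ and use the inequalities of Ladyzhenskaya and Young:
\begin{align*}
\frac12\frac d{dt}\|u^-\|_2^2+D_u\|\nabla u^-\|_2^2
&\le\|b\|_4\|u^-\|_4\|\nabla u^-\|_2+r\|u^-\|_2^2+\|u\|_2\|u^-\|_4^2\\
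&\le D_u\|\nabla u^-\|_2^2+K\big(1+\|b\|_4^4+\|u\|_2^2\big)\|u^-\|_2^2.
\end{align*}
Gr\"onwall's lemma gives $u\ge0$, and Duhamel's formula then gives $v\ge0$. So $(u,v)$ is a weak solution.

By \eqref{contr}, for small $t_1$ the map $\mathcal R$ is a contraction of the closed ball of radius $M'+1$ in $\mathcal X_{t_1}$. This proves (a). The same estimate shows that two weak solutions agree on an interval whose length depends only on their norms, and repeating the argument gives uniqueness. The bounds in (b) follow from \eqref{smooth}, \eqref{maxreg} and the variational estimate above.\qed

\end{document}
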